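# Who Sees the Least? Decidability and Complexity of Enforcing High-Order Opacity in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order opacity requires that an intruder never be certain that the user of a discrete-event system has acquired a given piece of knowledge. We study its enforcement by a safe and deadlock-free supervisor whose policy is known to everybody. Assume that the supervisor observes all controllable events, or that every cycle of the plant contains an event observed by all parties. We prove that, for a fixed pattern of inclusions between the observation alphabets, supervisor existence is decidable if and only if one party sees no more than each of the others. In particular, the observations need not be nested. The criterion is the same for every order of knowledge, and finite-state supervisors suffice whenever it holds. For one user and one intruder, and with a least-informed party, the problem is elementary under the first assumption and $\mathbf F_{\omega^2}$-complete under the second. Without either assumption, it is decidable exactly when the supervisor is least informed. The main tool is a well-quasi-order on hypergraphs whose vertices are observations of the supervisor.

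**Keywords:** Opacity, Discrete-Event Systems, Supervisory Control, Decidability, Well-Quasi-Orders.

## 1. Introduction

Opacity is a security property of partially observed discrete-event systems (DES): a passive intruder must never be able to confirm a secret. Usually the secret concerns the behavior of the plant. Cui, Yin, Li and Giua (2022) introduced *high-order opacity*, in which the secret is that the user of the plant *knows* something. They verified this property in exponential time by tracking the pairs of states that the user confuses, and they left its enforcement by supervisory control open. Verification has since been extended to other epistemic properties (Cui et al., 2024) and to longer chains of agents (Zhang et al., 2024).

Enforcement is difficult because a publicly known supervisor changes what everybody knows. Each behavior that it removes was a possible explanation for the user and for the intruder. For ordinary opacity, Dubreil et al. (2010) solved the problem when controllable events are observable and the observations of supervisor and intruder are nested. High-order opacity involves three parties, and its motivating applications have independent sensors.

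In this paper we determine the observation architectures for which enforcement is decidable. Suppose that the supervisor observes the controllable events, or that every cycle of the plant contains an event observed by all parties. Then decidability holds exactly when there is a *least-informed party*, whose observable events are observed by all the others (Theorem 1). For instance, if the intruder listens to a public channel, the supervisor and any number of users may have unrelated private sensors (Theorem 2). On the other hand, if user and intruder are incomparable, the problem is undecidable even for a supervisor that sees everything.

The hardest decidable case has unobservable controllable events. A set of confused state pairs is then not a sufficient information state, since it matters which pairs depend on the same decision. We use instead an unbounded hypergraph on the observations of the supervisor, and we show that these hypergraphs are well-quasi-ordered in a way that transfers control policies. This argument is optimal. Under the cycle assumption and with a least-informed party, enforcing high-order opacity is complete for the fast-growing class $\mathbf F_{\omega^2}$, whereas ordinary opacity stays in the Ackermannian class $\mathbf F_\omega$ (Theorem 3).

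Incomparable observations have been handled for ordinary opacity when the intruder does not know the policy (Tong et al., 2018; Cui et al., 2026). The latter paper also solves the known-policy problem for a least-informed supervisor, and it lists the incomparable case as open. That case falls on the undecidable side of Theorem 1. Enforcement of epistemic properties has been studied by Miao et al. (2025), but we know of no earlier decidability classification. In synthesis with several observers, positive results typically need hierarchical or broadcast information (van der Meyden and Wilke, 2005; Badouel et al., 2007; Maubert and Murano, 2018). Theorem 2 allows unbounded and incomparable private information.

Our order is related to the homomorphic image orders of Huczynska and Ruškuc (2016), and its analysis resembles the induction of Draisma (2019) for polynomial functors. The lower bound uses the restart argument of Mayr (2003), Hardy computations as in Schnoebelen (2010), and the storage of many counters as unordered data as in Lazić and Schmitz (2016).

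Section 2 gives preliminaries. Section 3 presents an example, the problem and the main theorems. Section 4 develops the synthesis procedures, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1 System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and generated language $\mathcal L(G)$. We write $\delta(s)$ for $\delta(x_0,s)$. The *parties* are a supervisor $m$ and finitely many passive *agents*, among them a user $o$ and an intruder $a$. Party $i$ observes the events in $\Sigma_i\subseteq\Sigma$ through the natural projection $P_i$.

Let $\Sigma_c\subseteq\Sigma$ be the controllable events, let $\Sigma_{uc}=\Sigma\setminus\Sigma_c$, and let $\Gamma=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. A supervisor is a map $S:\Sigma_m^*\to\Gamma$. It is *finite-state* if a finite automaton with outputs computes it. The closed-loop language $\mathcal L(S/G)$ contains $\epsilon$, and it contains $s\sigma$ iff it contains $s$, $s\sigma\in\mathcal L(G)$ and $\sigma\in S(P_m(s))$.

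Some states of $G$ are declared unsafe. The supervisor is *safe* if no closed-loop string reaches them. It is *live* if every closed-loop string has a proper extension in the closed loop.

### 2.2 Knowledge and High-Order Opacity

*Positive formulas* are given by
$$\varphi::=Y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid K_i\varphi ,$$
where $Y\subseteq X$ and $i$ is an agent. They are evaluated at the strings $s$ of a language $L\subseteq\mathcal L(G)$. The atom $Y$ holds if $\delta(s)\in Y$, and $K_i\varphi$ holds if $\varphi$ holds at every $t\in L$ with $P_i(t)=P_i(s)$. We say that $L$ *hides* $\varphi$ if $\varphi$ holds at no string of $L$.

If $L$ is regular, the set $[\varphi]$ of strings satisfying $\varphi$ is effectively regular, because
$$[K_i\varphi]=L\setminus P_i^{-1}P_i(L\setminus[\varphi]).\tag{1}$$

For a disambiguation task $T\subseteq X\times X$, put
$$\mathtt{Know}=\bigwedge_{(x,x')\in T}\big(K_o(X\setminus\{x\})\vee K_o(X\setminus\{x'\})\big).$$
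This formula fails at $s$ iff some $t,t'\in L$ satisfy $P_o(t)=P_o(t')=P_o(s)$ and $(\delta(t),\delta(t'))\in T$.

**Definition 1.** Let the agents be $1,\dots,n$, where $n\ge2$, agent $1$ is the user and agent $n$ is the intruder. A language is *opaque of order $n$* if it hides $\Phi_n=K_n\cdots K_2\mathtt{Know}$.

Order 2 is the high-order opacity of Cui et al. (2022). Ordinary current-state opacity means hiding $K_aY$ for a set $Y$ of secret states.

### 2.3 Fast-Growing Complexity

We follow Schmitz (2016). Fundamental sequences are given by $(\gamma+\omega^{\beta+1})[z]=\gamma+\omega^\beta(z+1)$ and, for a limit $\lambda$, by $(\gamma+\omega^\lambda)[z]=\gamma+\omega^{\lambda[z]}$. Put $F_0(z)=z+1$, $F_{\beta+1}(z)=F_\beta^{z+1}(z)$ and $F_\lambda(z)=F_{\lambda[z]}(z)$.

The class $\mathbf F_\beta$ consists of the problems decidable in time $F_\beta(\theta(N))$ on inputs of size $N$, where $\theta$ lies in a lower level of the fast-growing function hierarchy. Reductions also come from these lower levels. We have $\mathbf F_\omega\subsetneq\mathbf F_{\omega^2}$, and both classes absorb elementary overheads. We use two known facts (Schmitz, 2014, 2016).

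* **F1.** The Hardy steps $(\beta+1,z)\to(\beta,z+1)$ and $(\lambda,z)\to(\lambda[z],z)$ lead from $(\omega^\beta,N)$ to $(0,F_\beta(N))$.
* **F2.** Fix $k\ge1$ and an elementary function $g$. There is a primitive recursive $\theta$ with the following property. Consider a strictly decreasing sequence of ordinals below $\omega^{\omega^k}$ in which all integers in the Cantor normal form of the $i$-th term, including those in exponents, are at most $g(N+i)$. Its length is at most $F_{\omega^k}(\theta(N))$.

## 3. The Enforcement Problem

### 3.1 Motivating Example

*System model.* Let $J$ be a finite directed graph without loops. A robot is assigned, uncontrollably, first an arc of $J$ and then an endpoint of that arc. Afterwards the plant remembers only whether the endpoint is the head or the tail. The supervisor must now open exactly one of two gates $\ell,r$, since opening both is unsafe and opening neither is a deadlock. After the robot has passed a gate, one of two uncontrollable signals $e_\ell,e_r$ occurs and repeats forever.

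*Observers.* The user sees the arc and the supervisor sees the endpoint. Everybody sees the signals, and nobody sees the gates. For each gate $g$, the task $T$ contains the pair of states $(\text{tail},g,e_g)$ and $(\text{head},g,e_g)$. It also contains $(x,x)$ for every state $x$ before the signal, so nothing needs hiding until then.

*Analysis.* After $e_g$, the intruder considers it possible that the user is ignorant iff some arc has both endpoints sent through gate $g$. Thus high-order opacity can be enforced iff $J$ has two vertex-disjoint arcs. A star and a pair of disjoint arcs produce the same confused state pairs in front of the gates, but only the latter admits a supervisor.

### 3.2 Problem Formulation and Main Results

**Problem 1.** Given a plant, its unsafe states, the alphabets and a positive formula $\varphi$, decide whether there is a safe and live supervisor $S$ such that $\mathcal L(S/G)$ hides $\varphi$.

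Such a supervisor is a *solution*. Knowledge is evaluated in the closed loop, so every agent knows the policy. We consider two assumptions.

* **A1.** $\Sigma_c\subseteq\Sigma_m$.
* **A2.** Every cycle of $G$ contains an event observed by all parties.

Party $p$ is *least informed* if $\Sigma_p\subseteq\Sigma_i$ for all parties $i$. An *architecture* is a preorder $\sqsubseteq$ on the parties. Its instances are those in which $i\sqsubseteq j$ implies $\Sigma_i\subseteq\Sigma_j$.

**Theorem 1.** *Fix $n\ge2$ and an architecture, and consider Problem 1 for $\Phi_n$.*

1. *If the architecture has a least element, the problem is decidable on instances satisfying A1 or A2. Otherwise it is undecidable, even on instances satisfying both.*
2. *On unrestricted instances, it is decidable iff the supervisor is a least element.*

*In all decidable cases, a finite-state solution can be computed whenever a solution exists.*

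**Theorem 2.** *Let the intruder be least informed, and let $\varphi=K_a\psi$, where $\psi$ is any positive formula over any number of agents. Under A1 or A2, Problem 1 is decidable and finite-state supervisors suffice. Under A1 it is in 2EXPTIME, and every solvable instance has a largest solution language, which is effectively regular.*

**Theorem 3.** *On instances that satisfy A2 and have a least-informed party, Problem 1 is $\mathbf F_{\omega^2}$-complete for $\Phi_2$, and it is in $\mathbf F_\omega$ for ordinary current-state opacity.*

## 4. Synthesis with a Least-Informed Party

In Sections 4.1–4.4, some agent $p$ is least informed, and the events of $\Sigma_p$ are called *public*. An *entry string* is a string that is empty or ends with a public event.

### 4.1 Witnesses

**Definition 2.** A *witness condition of width $k$* consists of a set $W\subseteq X^k$ and a tree on $\{1,\dots,k\}$ whose edges are labeled by agents. A tuple $(t_1,\dots,t_k)$ of strings is *linked* if $P_i(t_j)=P_i(t_{j'})$ for every edge $\{j,j'\}$ with label $i$. A *witness* for $\alpha\in\Sigma_p^*$ in $L$ is a linked tuple in $L^k$ with public projection $\alpha$ and $(\delta(t_1),\dots,\delta(t_k))\in W$. The language $L$ is *witnessed* if every $\alpha\in P_p(L)$ has a witness.

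Since all agents see the public events, linked strings have the same public projection. For the same reason, cutting them right after their $q$-th public event gives two linked tuples. Conversely, the componentwise concatenation of linked tuples is linked.

**Lemma 1.** *Hiding $\Phi_n$ is equivalent to a witness condition of width 2. If $p=a$, hiding a positive formula $K_a\psi$ with $k$ occurrences of knowledge operators is equivalent to a witness condition of width $k$.*

*Proof.* For $\Phi_n$, take one edge labeled $o$ and $W=T$. The formula fails at $s$ iff successive indistinguishability steps of agents $n,\dots,2$ lead from $s$ to a string where $\mathtt{Know}$ fails. These steps preserve the public projection, so failure gives a witness for $P_p(s)$. Conversely, let $(t,t')$ be such a witness. If $p$ is the user, $\mathtt{Know}$ fails at $s$ itself. Otherwise, move from $s$ to $t$ at the step of $p$, and stay in place at the other steps.

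For $K_a\psi$, the nodes are the occurrences of knowledge operators, with the outer one as root. Join every other occurrence $K_i$ to the nearest enclosing one by an edge labeled $i$. Erase the operators, and test each atom at the state assigned to its nearest enclosing occurrence. Let $W$ consist of the assignments that make the result false.

We claim that a subformula fails at $t$ iff its occurrences can be assigned strings of $L$ that make its erased form false and are linked, with $t$ assigned to the enclosing occurrence. This follows by induction. For atoms and for $K_i$ it is the definition. For a disjunction, combine the two assignments. For a conjunction, use the assignment of a failing conjunct, and assign $t$ to all occurrences in the other. Hence $K_a\psi$ fails at $s$ iff $P_a(s)$ has a witness. ∎

It therefore suffices to synthesize safe and live supervisors whose languages are witnessed.

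### 4.2 Synthesis under A1

**Proposition 1.** *Under A1, the existence of a solution for a witness condition is decidable in time doubly exponential in $|X|+|\Sigma|+k$. If a solution exists, a finite-state one can be computed, and there is a largest solution language, which is effectively regular.*

*Proof.* Let $E(y)=\{\delta(s):s\in\mathcal L(G),\,P_m(s)=y\}$. Then $E(y\sigma)$ is determined by $E(y)$ and $\sigma$. Under A1, every closed-loop language satisfies
$$L=\mathcal L(G)\cap P_m^{-1}P_m(L).\tag{2}$$
Call a supervisor *flat* if it has the form $y\mapsto\pi_{P_p(y)}(E(y))$ for some maps $\pi_\alpha:2^X\to\Gamma$. Given a solution $S$ with language $L$, define a flat supervisor $S'$ by
$$\pi_\alpha(E)=\Sigma_{uc}\cup\bigcup\{S(y):y\in P_m(L),\ P_p(y)=\alpha,\ E(y)=E\}.$$
Its language $L'$ contains $L$. Every $y'\in P_m(L')$ has a *twin* $y\in P_m(L)$ with the same public projection and estimate. Indeed, if $y'$ has a twin and $y'\sigma\in P_m(L')$, then $S$ enables $\sigma$ at some twin $y$, and $y\sigma$ is a twin of $y'\sigma$. Thus $S'$ is safe and live, and $P_p(L')=P_p(L)$. The witnesses in $L$ also serve in $L'$, so $S'$ is a solution.

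Put $\hat s=(\delta(s),E(P_m(s)))\in\hat X=X\times2^X$. For a flat supervisor, let $I(\alpha)\subseteq\hat X^k$ collect the values $(\hat t_1,\dots,\hat t_k)$ of the linked tuples of closed-loop entry strings with public projection $\alpha$. Constant tuples are linked, so every such entry string is represented. By cutting at the last public event, we see that $I(\alpha)$ and $\pi_\alpha$ determine:

* whether all closed-loop strings with public projection $\alpha$ are safe and have an extension;
* whether $\alpha$ has a witness;
* the sets $I(\alpha\sigma)$ for $\sigma\in\Sigma_p$.

The first item is a reachability question on $\hat X$. The others ask for linked tuples in products $M_1\times\dots\times M_k$, where each $M_j$ has an automaton with $O(|\hat X|)$ states. To decide this, process the tree from the leaves, intersecting $M_j$ with $P_i^{-1}P_i(M_{j'})$ for each child $j'$ joined to $j$ by label $i$. Then test the root for emptiness. The nondeterministic automata involved have $|\hat X|^{O(k)}$ states.

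Flat solutions are thus the winning strategies of a safety game with at most $2^{|\hat X|^k}$ positions. The supervisor chooses a map $\pi$ that passes the first two tests, and the opponent chooses a public event with a nonempty successor. The game is solvable in the stated time, and a positional strategy gives a finite-state solution.

Finally, at each $y$, enable everything enabled by some solution under which $y$ can occur. By (2), this generates the union of all solution languages, which is safe, live and witnessed. It equals the union of the flat solution languages. A finite automaton accepts it by guessing moves that keep the game in its winning region. ∎

### 4.3 The Covering Order

Without A1, the union of two safe decisions may be unsafe, and observations with equal estimates cannot be merged. We need to compare information states of unbounded size.

Fix finitely many colors and a finite signature of relation symbols with arities in $\{1,\dots,k\}$. A *structure* $A$ is a finite set $V_A$ of colored vertices with one relation for each symbol.

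**Definition 3.** The structure $B$ *covers* $A$, written $A\preceq B$, if there is a color-preserving map $h:V_B\to V_A$ such that every tuple in a relation of $A$ is the image of a tuple in the same relation of $B$. A sequence is *bad* if no term covers an earlier one.

**Example 1.** Color vertices as heads or tails. Two disjoint arcs cover two arcs with a common tail. No star covers two disjoint arcs, however many arcs it has.

**Proposition 2.** *Every bad sequence is finite. Moreover, fix $k$ and an elementary $g$. If there are at most $g(N)$ colors and symbols, and the $i$-th term has at most $g(N+i)$ tuples, then the length is at most $F_{\omega^k}(\theta(N))$, where $\theta$ is primitive recursive.*

*Proof.* Split each relation according to the colors and equalities of its coordinates, and delete repeated coordinates. Covering for the new signature implies covering for the old one. We may thus assume that tuples have distinct entries and that each symbol prescribes their colors.

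Let $\tau$ be a signature with arities at most $r$ and with $d$ symbols of arity $r$. By lexicographic induction on $(r,d)$, we assign to each finite bad sequence an ordinal
$$\mathrm{rk}_\tau<\omega^{\omega^{r-1}2^d}$$
that strictly decreases when a term is appended.

*Basis.* For the empty signature, structures using the same set of colors cover each other. With $c$ colors, take $2^c$ minus the length of the sequence. If $r>1$ and $d=0$, use the rank already defined for smaller arities.

*Induction step.* Choose a symbol $R$ of arity $r$, and let $A^-$ be $A$ without $R$. Scanning a bad sequence from the left, call a term $B$ *main* if no earlier main term $A$ satisfies $A^-\preceq B^-$. The reducts $B^-$ of the main terms form a bad sequence $\mathbf b$.

Suppose that $B$ is not main. Let $h$ show $A^-\preceq B^-$ for an earlier main term $A$, and let $A$ have $t$ tuples in total. Then $B$ cannot have $kt$ pairwise disjoint $R$-tuples. Otherwise, first reserve a preimage of each tuple of $A^-$. Then, for each $R$-tuple of $A$ in turn, reserve an $R$-tuple of $B$ that avoids the fewer than $kt$ vertices reserved so far, and redefine $h$ to map it onto that tuple. This gives $A\preceq B$, a contradiction.

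The union of a maximal family of disjoint $R$-tuples of $B$ is therefore a set $Z$ of at most $k^2t$ vertices that meets every $R$-tuple. Fix $Z=\{z_1,\dots,z_q\}$ and its numbering once and for all for $B$. We describe $B$ by two objects.

* The *core* is the structure induced on $Z$, with its vertices renamed $1,\dots,q$.
* The *residue* has vertex set $V_B\setminus Z$. It has one symbol for each old symbol and each way of filling a proper subset of its positions with indices from $\{1,\dots,q\}$. This relation contains the tuples outside $Z$ that, together with the indicated vertices $z_j$, form a tuple of the old relation. The relation for $R$ with no position filled is empty, and we omit its symbol.

The residue has only $d-1$ symbols of arity $r$. If two structures have the same core, a covering between their residues extends to a covering between the structures by matching the vertices $z_j$. So the residues of the non-main terms with core $C$ form a bad sequence $\mathbf b_C$, over a signature $\tau_C$.

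Let $t^*$ be the largest number of tuples in a main term, or $0$ if there is none. With $\beta=\omega^{r-1}2^{d-1}$, define
$$\mathrm{rk}_\tau=\omega^\beta\cdot\mathrm{rk}_{\tau\setminus R}(\mathbf b)+\bigoplus_C\mathrm{rk}_{\tau_C}(\mathbf b_C),\tag{3}$$
where the natural sum ranges over all possible cores with at most $k^2t^*$ vertices. This finite sum is below $\omega^\beta$, so $\mathrm{rk}_\tau<\omega^{\beta+\beta}$, as required. Appending a main term decreases the first summand, and hence the whole. Appending any other term leaves $\mathbf b$ and $t^*$ unchanged and decreases one term of the natural sum. This completes the induction and proves finiteness.

*Length bound.* Let $M$ bound the numbers of colors, of symbols, and of tuples in each term so far. Reducts and residues have at most $M$ tuples. Each recursive call in (3) removes one symbol of the top arity and multiplies the number of symbols by at most $(k^2M+1)^k$. For fixed $k$, going down through the arities shows that the recursion depth, the signature sizes and the numbers of cores are elementary in $M$.

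Unfolding (3) therefore gives a natural sum of elementarily many terms $\omega^\gamma e$. Here $e\le2^M$, and $\gamma$ is a sum of elementarily many of the exponents $\beta$. All integers in the normal form are thus elementary in $M$, and F2 applies. ∎

The bound on the integers is computable from $k$ and $M$. Hence a length bound is also computable when $k$ is part of the input: search the finitely branching, well-founded tree of decreasing ordinal sequences that obey it.

### 4.4 Synthesis under A2

**Definition 4.** Let $L=\mathcal L(S/G)$ and $\alpha\in P_p(L)$. The structure $H(\alpha)$ is defined as follows.

* Its vertices are the observations $P_m(s)$ of the entry strings $s\in L$ with $P_p(s)=\alpha$.
* The color of a vertex $y$ is the set of end states of the entry strings $s\in L$ with $P_m(s)=y$.
* For each $\bar x\in X^k$, the relation $R_{\bar x}$ contains $(P_m(t_1),\dots,P_m(t_k))$ for every linked tuple of entry strings of $L$ with public projection $\alpha$ and end states $\bar x$.

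By A2, a string with public projection $\alpha$ is shorter than $|X|(|\alpha|+1)$. Thus $H(\alpha)$ is finite. For fixed $k$, its size is elementary in $|\alpha|$ and the size of the instance.

**Proposition 3.** *Under A2, if a witness condition has a solution, it has a finite-state solution of computably bounded size. For fixed width $k$, the existence of a solution is in $\mathbf F_{\omega^k}$.*

*Proof.* Let $S$ be a solution with language $L$. Let $U$ consist of the words $\alpha\in P_p(L)$ such that the structures of the prefixes of $\alpha$ form a bad sequence. By Proposition 2, $U$ is a finite prefix-closed set of computably bounded depth.

Let $\alpha\in U$, $\sigma\in\Sigma_p$ and $\alpha\sigma\in P_p(L)$. If $\alpha\sigma\in U$, put $\alpha\circ\sigma=\alpha\sigma$ and let $h_{\alpha\sigma}$ be the identity. Otherwise, $H(\beta)\preceq H(\alpha\sigma)$ for some prefix $\beta$ of $\alpha$. Put $\alpha\circ\sigma=\beta$ and let $h_{\alpha\sigma}$ be the covering map. Define $\rho(\epsilon)=\epsilon$ and $\rho(\alpha\sigma)=\rho(\alpha)\circ\sigma$ wherever the right-hand side is defined.

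The new supervisor $S'$ has the finite memory set $\{y\in P_m(L):P_p(y)\in U\}$. It starts in $\epsilon$ and outputs $S(y)$ in state $y$. On observing $\sigma$ with $y\sigma\in P_m(L)$, it moves to $y\sigma$ if $\sigma$ is not public, and to $h_{P_p(y)\sigma}(y\sigma)$ if it is. Let $L'$ be its language, and let $\mu(s)$ be its memory state after $s$.

*Claim 1. For each $s\in L'$, the state $\mu(s)$ is defined, $P_p(\mu(s))=\rho(P_p(s))$, and some $r\in L$ satisfies $\delta(r)=\delta(s)$ and $P_m(r)=\mu(s)$.*

This holds for $\epsilon$. Suppose it holds for $s$, and let $s\sigma\in L'$. Then $\sigma\in S(P_m(r))$, so $r\sigma\in L$. If $\sigma$ is not public, $r\sigma$ serves for $s\sigma$. If it is public, $\delta(s\sigma)$ belongs to the color of the vertex $\mu(s)\sigma$. The vertex $\mu(s\sigma)$ of $H(\rho(P_p(s)\sigma))$ has the same color, which provides the required string.

Claim 1 shows that $S'$ is safe and live.

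*Claim 2. Let $\alpha\in P_p(L')$, and let $\bar r$ be a linked tuple of entry strings of $L$ with public projection $\rho(\alpha)$. Then there is a linked tuple $\bar t$ of entry strings of $L'$, with public projection $\alpha$, such that $\delta(t_j)=\delta(r_j)$ and $\mu(t_j)=P_m(r_j)$ for all $j$.*

Call $\bar t$ a *copy* of $\bar r$. Until the next public event, $S'$ decides after $t_j$ exactly as $S$ does after $r_j$.

The claim is immediate for $\epsilon$. Consider $\alpha\sigma\in P_p(L')$ and a tuple $\bar r$ for $\rho(\alpha\sigma)$. By covering, there is a linked tuple of entry strings of $L$ with public projection $\rho(\alpha)\sigma$ and with the same end states as $\bar r$, whose observations are mapped by $h_{\rho(\alpha)\sigma}$ to those of $\bar r$. Write its components as $r_j'w_j\sigma$, where $r'_j$ is an entry string and $w_j$ contains no public event. By induction, $\bar r'$ has a copy $\bar t'$ for $\alpha$. The strings $t'_jw_j\sigma$ belong to $L'$, are linked, and form a copy of $\bar r$. This proves the claim.

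Now let $\alpha\in P_p(L')$. Take a witness for $\rho(\alpha)$ in $L$, and write it as $(r_jw_j)_j$ by cutting after the last public event. Replacing $\bar r$ by a copy gives a witness for $\alpha$ in $L'$. Thus $S'$ is a solution.

The size of $S'$ is elementary in the depth of $U$ and the size of the instance. To decide existence, enumerate all supervisors up to the resulting bound and check each of them on its finite closed loop. For fixed $k$, Proposition 2 places this procedure in $\mathbf F_{\omega^k}$. ∎

### 4.5 A Least-Informed Supervisor

In this case every agent can reconstruct the control decisions. Cui et al. (2026) use this observation for ordinary opacity, and it extends to nested knowledge.

**Proposition 4.** *If the supervisor is least informed, Problem 1 is decidable without further assumptions, and finite-state solutions suffice and can be computed. The complexity is elementary for bounded nesting of knowledge operators.*

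*Proof.* Let $L^\sharp$ be the regular language of the words
$$\gamma_0w_0\,\sigma_1\gamma_1w_1\cdots\sigma_q\gamma_qw_q$$
with $\gamma_j\in\Gamma$, $w_j\in(\gamma_j\setminus\Sigma_m)^*$, $\sigma_j\in\gamma_{j-1}\cap\Sigma_m$ and $w_0\sigma_1\cdots\sigma_qw_q\in\mathcal L(G)$. Let every agent also observe the letters of $\Gamma$.

Inserting the decisions of $S$ maps $\mathcal L(S/G)$ bijectively onto the words with $\gamma_j=S(\sigma_1\cdots\sigma_j)$ for all $j$. Every agent sees the letters $\sigma_j$ and $\gamma_j$. Hence the map preserves and reflects indistinguishability, and its image is a union of indistinguishability classes of each agent. It therefore preserves the truth of formulas.

By (1), the words of $L^\sharp$ that satisfy $\varphi$, reach an unsafe state, or deadlock under $\gamma_q$ form a regular language. A supervisor is a solution iff all its sequences $\gamma_0\sigma_1\cdots\sigma_q\gamma_q$ avoid the projection of this language onto $\Gamma\cup\Sigma_m$. This is a finite safety game. ∎

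Lemma 1 and Propositions 1, 3 and 4 prove Theorem 2, the positive statements of Theorem 1, and the upper bounds of Theorem 3. For the last of these, note that $\Phi_2$ has width 2 and ordinary opacity has width 1.

## 5. Lower Bounds

### 5.1 Architectures without a Least Element

**Proposition 5.** *If the architecture has no least element, Problem 1 for $\Phi_n$ is undecidable, even under A1 and A2 and without unsafe states.*

*Proof.* There are two inequivalent minimal parties $A$ and $B$. Name them so that the supervisor is not equivalent to $B$. Parties equivalent to $A$ or $B$ have *type* $A$ or $B$, and they will observe the alphabet of that type. All other parties observe everything. This respects the architecture, and some agent has type $B$.

Take a deterministic Turing machine, and encode its configurations as words. Let $f$ be the length-preserving successor function. It is undefined on halting configurations and on invalid words, and $f(u)=u$ if the head would leave $u$. A finite automaton reading pairs of letters recognizes its graph. Let $I$ be the regular set of blank initial configurations of all lengths. The machine never halts iff all iterates of $f$ are defined on every word of $I$.

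The events $\#,e_A,e_B,z$ are seen by everybody. Type $A$ also sees $g$, $c_A$ and a copy $x^A$ of each configuration letter $x$. Type $B$ also sees $c_B$ and copies $x^B$. Neither type sees $h_0,h_1,h_2$. Only $g$ is controllable. For words of equal length $q$, put $\langle u,v\rangle=u_1^Av_1^B\#\cdots u_q^Av_q^B\#$. Consider the following strings.

| String | Range | Status |
|---|---|---|
| $I_B(u)=\langle u,u\rangle h_0e_B$ | $u\in I$ | exposed |
| $C_B(u)=\langle u,u\rangle h_1g\,c_Ae_B$ | $u\in\operatorname{dom}f$ | not exposed |
| $D_B(u)=\langle u,f(u)\rangle h_2g\,e_B$ | $u\in\operatorname{dom}f$ | exposed |
| $C_A(u)=\langle u,u\rangle h_1g\,e_A$ | $u\in\operatorname{dom}f$ | exposed |
| $D_A(u)=\langle u,f(u)\rangle h_2g\,c_Be_A$ | $u\in\operatorname{dom}f$ | not exposed |

Include the last two rows only if some agent has type $A$. Let $G$ generate the prefixes of these strings followed by $z^*$, with exactly the exposed strings leading to a special state $x_*$. Put $T=\{(x,x):x\ne x_*\}$. Then A1 and A2 hold, and every supervisor is live. The formula $\Phi_n$ fails at $s$ iff indistinguishability steps of agents $n,\dots,1$ lead, within the closed loop, from $s$ to a string that is not exposed.

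Let $L$ be a solution language. The strings ending in $e_B$ have distinct $A$-observations, so a chain from such a string stays in its $B$-class. The only candidate for a non-exposed string in the class with $B$-word $v$ is $C_B(v)$. Hence
$$I_B(u)\in L\Rightarrow C_B(u)\in L,\qquad D_B(u)\in L\Rightarrow C_B(f(u))\in L,$$
where each conclusion includes that the string is defined.

Moreover, $C_B(u)\in L$ implies $D_B(u)\in L$. If no agent has type $A$, then the supervisor does, and it decides $g$ on the same observation in both strings. Otherwise $C_A(u)\in L$, since $e_A$ is uncontrollable. This exposed string is alone in its $B$-class, and the only other member of its $A$-class is $D_A(u)$. Thus $D_A(u)\in L$, and so $D_B(u)\in L$.

Every $I_B(u)$ is uncontrollable. It follows that all iterates of $f$ are defined on $I$.

Conversely, suppose they are defined. Enable $g$ exactly when the $A$-word is $f^j(u)$ for some $u\in I$ and $j\ge0$. Then each exposed closed-loop string $I_B(u)$, $D_B(u)$ or $C_A(u)$ has the closed-loop partner $C_B(u)$, $C_B(f(u))$ or $D_A(u)$, respectively. A chain reaches this partner by moving at one agent of the appropriate type and staying in place at the others. ∎

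When all agents have type $B$, the requirement is ordinary current-state opacity.

### 5.2 Group Machines

A *group machine* has a finite control graph with an initial node, and a finite set of *kinds*. Its memory is a finite set of objects, each of some kind, partitioned into groups. Initially there is one object, of kind `lead`. This kind is never created or changed. Each control edge carries one of the following instructions, where $\kappa\neq\kappa'$.

* $\mathrm{rename}(\kappa,\kappa')$ gives kind $\kappa'$ to all $\kappa$-objects.
* $\mathrm{split}(\kappa,\kappa')$ gives kind $\kappa'$ to an arbitrary subset of them.
* $\mathrm{spawn}(\kappa,\kappa')$ makes every $\kappa$-object add one $\kappa'$-object to its group.
* $\mathrm{new}(\kappa)$ creates a group consisting of one $\kappa$-object.
* $\mathrm{test}(\kappa,\kappa')$ can be executed only if some group contains both kinds.

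Before each instruction, any objects other than the lead may vanish.

**Lemma 2.** *From a group machine one can construct in polynomial time an instance for $\Phi_2$, satisfying A2 and $\Sigma_a\subset\Sigma_o\subset\Sigma_m$, that is solvable iff the machine has an infinite run.*

*Proof.* Let $\Sigma_a$ consist of the control edges and an event "$?$". Put $\Sigma_o=\Sigma_a\cup\{w\}$ and $\Sigma_m=\Sigma_o\cup\{u,v\}$. Two further events $\ell,r$ are unobservable. The controllable events are $\ell$, $r$ and the control edges.

There is a *rest state* $(q,\lambda)$ for each node $q$ and kind $\lambda$. The plant starts at the initial node with kind `lead`. An edge $e$ from $q$ to $q'$ takes $(q,\lambda)$ to a state $(e,\lambda)$. By default, $u$ then leads to $(q',\lambda)$. The instruction of $e$ modifies this as follows.

* For $\mathrm{rename}(\kappa,\kappa')$, event $u$ leads from $(e,\kappa)$ to $(q',\kappa')$ instead.
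* For $\mathrm{spawn}(\kappa,\kappa')$, add a $v$-transition from $(e,\kappa)$ to $(q',\kappa')$.
* For $\mathrm{new}(\kappa)$, add a $w$-transition from $(e,\mathtt{lead})$ to $(q',\kappa)$.
* For $\mathrm{split}(\kappa,\kappa')$, replace the default at $(e,\kappa)$ by the paths $\ell u$ to $(q',\kappa)$, $ru$ to $(q',\kappa')$, and $\ell r$ to an unsafe state.
* For $\mathrm{test}(\kappa,\kappa')$, add a $?$-transition from $(e,\lambda)$ to $\bot_1$ if $\lambda=\kappa$, to $\bot_2$ if $\lambda=\kappa'$, and to $\bot_0$ otherwise.

Each $\bot_j$ has a $?$-loop. The task consists of $(\bot_1,\bot_2)$ and the pairs $(x,x)$ for all states other than the $\bot_j$. Assumption A2 holds.

After a sequence $\alpha$ of edges, regard as objects the closed-loop strings with public projection $\alpha$ that end in rest states. Group them by the observation of the user. At a split, safety and liveness force exactly one of $\ell,r$ to be enabled. It follows inductively that distinct objects give distinct observations to the supervisor. The objects at which the next edge is enabled evolve according to its instruction, and the others vanish. By Lemma 1, opacity constrains only observations containing "$?$", and there it says precisely that the test succeeds.

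Given a solution, liveness of the lead string supplies an infinite sequence of edges, and hence an infinite run. Conversely, take an infinite run. We may assume that no object vanishes, since additional objects never falsify a test. The supervisor that always enables the next edge of this run, and realizes its splits, is a solution. ∎

### 5.3 Hardness for $\mathbf F_{\omega^2}$

**Proposition 6.** *The existence of an infinite run of a group machine is $\mathbf F_{\omega^2}$-hard.*

*Proof.* Take a problem in $\mathbf F_{\omega^2}$ and an input. An admissible reduction computes a number $N$ and a deterministic counter machine $\mathcal M$, started with zero counters, with the following property. If the input is positive, $\mathcal M$ accepts within $F_{\omega^2}(N)/2$ steps. Otherwise it never accepts. We build a group machine that has an infinite run iff $\mathcal M$ accepts.

*Registers.* Let $\mathrm{take}(\kappa,\kappa')$ abbreviate
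$$\mathrm{split}(\kappa',\mathtt{tmp});\ \mathrm{test}(\kappa,\mathtt{tmp});\ \mathrm{rename}(\mathtt{tmp},\mathtt{junk}).$$
It uses up at least one $\kappa'$-object in a group containing a $\kappa$-object. A register $x$ is the number of objects of a dedicated kind $x$. It is incremented by $\mathrm{spawn}(\mathtt{lead},x)$, decremented by $\mathrm{take}(\mathtt{lead},x)$, and reset by renaming to `junk`.

All loops may be left at any time. To copy $x$, reset the target and a scratch register, repeatedly decrement $x$ while incrementing both, and then transfer the scratch register back to $x$. These operations terminate and can be executed exactly. Any other execution gives values that are no larger.

*Bags.* An *entry of bag $j$* is a group with an object of kind $b_j$, its head. Its value is the pair formed by its numbers of objects of kinds $c_1$ and $c_2$. We use two macros.

The macro $\mathrm{store}_j(x,y)$ executes $\mathrm{new}(\mathtt{sel})$. It then counts down copies of $x$ and $y$ while executing $\mathrm{spawn}(\mathtt{sel},c_1)$ and $\mathrm{spawn}(\mathtt{sel},c_2)$, respectively. It ends with $\mathrm{rename}(\mathtt{sel},b_j)$. It adds at most one entry, of value at most $(x,y)$.

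The macro $\mathrm{load}_j(x,y)$ resets $x,y$ and executes
$$\mathrm{split}(b_j,\mathtt{sel});\ \mathrm{spawn}(\mathtt{sel},c_0);\ \mathrm{take}(\mathtt{sel},c_0),$$
which selects at least one head. It then repeats "$\mathrm{take}(\mathtt{sel},c_1)$; increment $x$", repeats "$\mathrm{take}(\mathtt{sel},c_2)$; increment $y$", and renames `sel` to `junk`. It removes at least one entry. If it removes exactly one, it returns at most the value of that entry.

Both macros terminate and can be executed exactly. Stored values never increase. A load may, however, add up the values of several entries, and the program must tolerate this.

*Phase 1.* Use bags $0,\dots,N+1$. Start with register $z=N$ and one entry $(0,1)$ in bag $N+1$. A *level-$j$ step* executes $\mathrm{load}_j(x,y)$, decrements $y$, executes $\mathrm{store}_j(x,y)$, and then does one of the following.

* (a) Decrement $x$, load from bag $j$ into scratch registers, and execute $\mathrm{store}_j(x,z+1)$.
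* (b) If $j>0$, execute $\mathrm{store}_{j-1}(z+1,1)$, and then $\mathrm{store}_{j-1}(0,0)$ up to $z+1$ times.
* (c) Increment $z$.

Steps are repeated freely, and between steps the machine may pass to Phase 2.

Phase 1 has no infinite run. Otherwise, let $j$ be the highest level with infinitely many steps. After the last step of a higher level, the number of entries in bag $j$ cannot increase from one step to the next, so it becomes constant. From then on, every load from bag $j$ removes exactly one entry. Each level-$j$ step therefore stores in this bag only values that are lexicographically smaller than the first entry it removed. This contradicts the well-foundedness of the multiset order.

On the other hand, Phase 1 can reach $z=F_{\omega^2}(N)$. Let an entry $(i,v)$ of bag $j$ stand for the term $\omega^{\omega j+i}v$ of a Cantor normal form. Execute all macros exactly, and always load the nonzero term with the smallest exponent. If $i>0$, use (a) and discard an entry with $v=0$. If $i=0<j$, use (b). If $i=j=0$, use (c). These are the Hardy steps from $(\omega^{\omega(N+1)},N)$. By F1, they end with $z=F_{\omega(N+1)}(N)=F_{\omega^2}(N)$.

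The entry to be discarded in (a) always exists. When (b) last filled bag $j$, with some index $i_0$, the bag had no nonzero term and received $i_0+1$ entries. Whenever (a) is used afterwards, the nonzero terms of this bag have distinct indices in $\{1,\dots,i_0\}$.

*Phase 2.* Simulate $\mathcal M$, using $z$ as a budget and a further register $z'$. Every simulated step moves one unit from $z$ to $z'$. In addition, an increment takes its unit from $z$, and a decrement gives its unit to $z'$. The zero branch of a test resets the tested counter. On acceptance, transfer $z'$ and the counters to $z$, reset them, and restart $\mathcal M$.

If $\mathcal M$ accepts in $t$ steps and $z\ge2t$, this can go on forever. Conversely, consider an infinite run. The sum of $z$, $z'$ and the counters never increases from one simulated step to the next, so it is eventually constant. From then on no unit is lost and no reset affects a nonzero register, so the simulation is exact. Every step consumes budget, so there are infinitely many restarts. Between two late restarts lies an accepting computation of $\mathcal M$. ∎

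Lemma 2 and Proposition 6 complete the proof of Theorem 3.

### 5.4 Dropping Both Assumptions

**Proposition 7.** *If the supervisor is not a least element of the architecture, Problem 1 for $\Phi_n$ is undecidable on unrestricted instances.*

*Proof.* By Proposition 5, we may assume that some agent $p$ is least. Take any deterministic counter machine $\mathcal M$, and apply the construction of Lemma 2 to Phase 2 alone. There is only one group, and every test asks whether a `tmp`-object exists.

Let the parties equivalent to $p$ observe the edges and "$?$", and let all other parties also observe $u$ and $v$. Put $T=\{(x,x):x\notin\{\bot_0,\bot_1\}\}$. By Lemma 1, opacity again says that all tests succeed.

Add a new initial state $x_0$ with a $?$-transition to $\bot_0$. With $q_0$ the initial node of Phase 2, add the following paths from $x_0$:
$$\ell u\to x_0,\quad \ell v\to(q_0,z),\quad ru\to(q_0,\mathtt{lead}),\quad r?\to\bot_2,\quad \ell r\to\text{unsafe}.$$
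The public observation "$?$" needs a witness. A solution must therefore choose $\ell$ some finite number $N$ of times and then choose $r$, and any $N$ provides this witness. The result is one lead and $N$ objects of kind $z$, with distinct supervisor observations. As in Lemma 2, a solution exists iff Phase 2 has an infinite run from $z=N$ for some $N$. This holds iff $\mathcal M$ accepts. ∎

Propositions 5 and 7 complete the proof of Theorem 1.

## 6. Conclusion

We classified the observation architectures for which the enforcement of high-order opacity by a publicly known supervisor is decidable. Under A1 or A2, one least-informed party is necessary and sufficient, and the remaining observations may be incomparable. Under A2, passing from single states to confused pairs raises the complexity from at most $\mathbf F_\omega$ to exactly $\mathbf F_{\omega^2}$.

We have not determined whether the bound $\mathbf F_{\omega^k}$ is tight for widths $k\ge3$, or whether the doubly exponential bound under A1 is optimal. Enforcement by insertion functions and the protection of past knowledge, both proposed by Cui et al. (2022), are also not covered here.

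## References

* Badouel, E., Bednarczyk, M., Borzyszkowski, A., Caillaud, B., and Darondeau, P. (2007). Concurrent secrets. *Discrete Event Dynamic Systems*, 17.
* Cui, B., Ma, Z., Giua, A., and Yin, X. (2026). Opacity enforcing supervisory control with a priori unknown supervisors. arXiv:2604.04070.
* Cui, B., Ma, Z., Li, S., and Yin, X. (2024). On epistemic properties in discrete-event systems: A uniform framework and its applications. arXiv:2409.06588.
* Cui, B., Yin, X., Li, S., and Giua, A. (2022). You don't know what I know: On notion of high-order opacity in discrete-event systems. arXiv:2203.17051.
* Draisma, J. (2019). Topological Noetherianity of polynomial functors. *Journal of the American Mathematical Society*, 32.
* Dubreil, J., Darondeau, P., and Marchand, H. (2010). Supervisory control for opacity. *IEEE Transactions on Automatic Control*, 55.
* Huczynska, S. and Ruškuc, N. (2016). On well quasi-order of graph classes under homomorphic image orderings. arXiv:1611.01200.
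* Lazić, R. and Schmitz, S. (2016). The complexity of coverability in ν-Petri nets. *LICS*.
* Maubert, B. and Murano, A. (2018). Reasoning about knowledge and strategies under hierarchical information. arXiv:1806.00028.
* Mayr, R. (2003). Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297.
* van der Meyden, R. and Wilke, T. (2005). Synthesis of distributed systems from knowledge-based specifications. *CONCUR*.
* Miao, S., Cui, B., Ji, Y., and Yin, X. (2025). Protect your knowledge: Epistemic property enforcement of discrete event systems with asymmetric information. *IEEE Control Systems Letters*.
* Schmitz, S. (2014). Complexity bounds for ordinal-based termination. *Reachability Problems*.
* Schmitz, S. (2016). Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8.
* Schnoebelen, P. (2010). Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*.
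* Tong, Y., Li, Z., Seatzu, C., and Giua, A. (2018). Current-state opacity enforcement in discrete event systems under incomparable observations. *Discrete Event Dynamic Systems*, 28.
* Zhang, K., Han, X., Giua, A., and Seatzu, C. (2024). High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141.
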